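# MPEC REFORMULATIONS OF VANISHING CONSTRAINTS: SLACK VARIABLES AND SPURIOUS SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program with vanishing constraints becomes a mathematical program with equilibrium constraints (MPEC) after one slack variable is added for each vanishing constraint. We ask whether other reformulations can do better. Let $x^*$ be a feasible point with linearly independent active gradients and $q\ge1$ bi-active vanishing constraints. If a reformulation admits a Lipschitz choice of slack variables near $x^*$ and satisfies the MPEC-Abadie condition at the chosen point, then it has at least $q$ slack variables, however many constraints it uses. This bound is attained. If a reformulation keeps the objective and satisfies MPEC-MFCQ at a point above $x^*$, then it has spurious B-stationary points for some linear objective. With semialgebraic or analytic data, it also has spurious local minima for some objective. Both kinds of spurious solutions can be avoided under the generalized MFCQ, or by adding a term to the objective.

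**Key Words.** Vanishing constraints, equilibrium constraints, slack variables, lower bounds, Abadie constraint qualification, spurious local minima.

## 1 Introduction

A *mathematical program with vanishing constraints* (MPVC) is a problem

$$
\begin{aligned}
\min\ & f(x)\\
\text{s.t. } & g(x)\le0,\quad h(x)=0,\\
& H_i(x)\ge0,\quad G_i(x)H_i(x)\le0\qquad\forall i=1,\dots,l,
\end{aligned}\tag{1}
$$

with continuously differentiable data on $\mathbb R^n$. We compare it with MPECs in the variables $z=(x,s)\in\mathbb R^n\times\mathbb R^k$. Their constraints, also continuously differentiable, are

$$
\tilde g(z)\le0,\qquad\tilde h(z)=0,\qquad 0\le A_j(z)\perp B_j(z)\ge0\quad\forall j=1,\dots,r,\tag{2}
$$

where $\perp$ means that the product vanishes.

Achtziger and Kanzow, who introduced (1), observed in [1, Section 6] that its constraints may be replaced by

$$
g(x)\le0,\quad h(x)=0,\qquad G_i(x)\le s_i,\quad 0\le s_i\perp H_i(x)\ge0\quad\forall i=1,\dots,l.\tag{3}
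$$

They advised against this step, partly because it raises the dimension and leaves the slack variables undetermined. The drawbacks of (3) are also discussed in [10]. Such arguments concern one particular reformulation. Here we study all systems (2) whose feasible set projects onto that of (1). They may couple different indices $i$, and the number of their constraints is arbitrary.

Our two main results apply near a feasible point of (1) where the active gradients are linearly independent and $G_i=H_i=0$ for exactly $q\ge1$ indices.

- *The number of slack variables in (3) is optimal in the worst case.* The MPEC-Abadie condition and a Lipschitz choice of slack variables force $k\ge q$ (Theorem 3.3). The bound fails with Guignard in place of Abadie, and for $q\ge2$ with Hölder in place of Lipschitz.
- *MPEC-MFCQ forces spurious solutions if the objective is kept.* For suitable objectives there are spurious B-stationary points (Theorem 4.2) and, with semialgebraic or analytic data, spurious local minima (Theorem 4.3). Both statements fail under the generalized MFCQ.

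The closest general work is that of Levin, Kileel, and Boumal [13]. They show that a parametrization by a smooth manifold creates no local minima exactly when it is open. They also show that it creates stationary points, for some linear objective, wherever the tangent cone is not a subspace. The latter obstruction does not apply to MPECs, whose tangent cones have corners themselves. Theorem 4.3 shows that openness cannot be achieved in our setting.

Benko and Mehlitz [2] study the local minima created by a given set of auxiliary variables. Conforti, Di Summa, and Faenza [3] bound the number of auxiliary variables in linear formulations of convex hulls, with bounds that depend on the number of constraints. Our bound does not, because it comes from the homology of complementarity systems.

Section 2 contains the definitions and three reformulations. Section 3 bounds the number of slack variables, and Section 4 treats spurious solutions. In Section 5 we remove these by changing the objective. Section 6 describes what remains open.

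## 2 Reformulations: Definitions and Examples

Let $X$ and $Z$ be the feasible sets of (1) and (2), and put $\pi(x,s):=x$. We write $\mathcal T_X,\mathcal T_Z$ for the usual (Bouligand) tangent cones and $a^\pm:=\max\{\pm a,0\}$. A feasible point is *B-stationary* if the derivative of the objective is nonnegative on the tangent cone.

**Definition 2.1** *System (2) is a* reformulation *of (1) with $k$ slack variables if $\pi(Z)=X$. It is* affine *if all its constraint functions are affine. A* selection *on $V\subseteq X$ is a map $\sigma:V\to\mathbb R^k$ with $(x,\sigma(x))\in Z$ for all $x\in V$. A local minimum (B-stationary point) $z$ of $f\circ\pi$ on $Z$ is* spurious *if $\pi(z)$ is not a local minimum (B-stationary point) of $f$ on $X$.*

Suppose a Lipschitz selection on a neighborhood of $\pi(z)$ in $X$ passes through $z$. Then $z$ is never spurious. For local minima this follows from continuity. For B-stationarity, bounded difference quotients give $\pi(\mathcal T_Z(z))=\mathcal T_X(\pi(z))$.

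The $i$th vanishing constraint says that $(G_i(x),H_i(x))$ belongs to the closed cone

$$
D:=\{(a,b)\mid a\le0,\ b\ge0\}\cup\{(a,0)\mid a\ge0\}.
$$

By the *model problem* we mean the case $X=D^l\subseteq\mathbb R^{2l}$, in which the $G_i,H_i$ are the coordinates.

For $x^*\in X$ let $I_{00}:=\{i\mid G_i(x^*)=H_i(x^*)=0\}$ and $q:=|I_{00}|$. We say that *MPVC-LICQ* holds at $x^*$ if the components of $g,h,G,H$ that vanish at $x^*$ have linearly independent gradients. This is the assumption of [1, Theorem 5.7]. These components are then part of a local coordinate system. Varying only those with $i\in I_{00}$ gives a $C^1$ map $\xi$, defined near $0\in(\mathbb R^2)^q$, with

$$
\xi(0)=x^*,\qquad (G_i,H_i)(\xi(w))=w_i\quad(i\in I_{00}),\qquad \xi(w)\in X\ \text{ if } w\in D^q.\tag{4}
$$

For $z\in Z$ let $\beta:=\{j\mid A_j(z)=B_j(z)=0\}$. Let the map $e$ consist of $\tilde h$ and, for each $j\notin\beta$, the one of $A_j,B_j$ that vanishes at $z$. We recall four constraint qualifications at $z$.

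- *MPEC-LICQ:* the components of $\tilde g,\tilde h,A,B$ that vanish at $z$ have linearly independent gradients.
- *MPEC-MFCQ:* the gradients of $e$ and of $A_j,B_j$ $(j\in\beta)$ are linearly independent, and some $\hat d$ orthogonal to all of them satisfies $\nabla\tilde g_i^T\hat d<0$ for all active $i$.
- *MPEC-GMFCQ* (the generalized MFCQ, in dual form): the equation
$$\textstyle\sum\lambda_i\nabla\tilde g_i+\sum\mu_i\nabla\tilde h_i-\sum(u_j\nabla A_j+v_j\nabla B_j)=0$$
has no nonzero solution in which inactive functions have multiplier zero, $\lambda\ge0$, and each $j$ satisfies $u_jv_j=0$ or $u_j,v_j>0$.
- *MPEC-ACQ* (the MPEC-Abadie condition): $\mathcal T_Z(z)$ equals
$$\mathcal L_Z(z):=\{d\mid\nabla\tilde g_i^Td\le0\ (i\text{ active}),\ \nabla e^Td=0,\ 0\le\nabla A_j^Td\perp\nabla B_j^Td\ge0\ (j\in\beta)\}.$$

Each condition implies the next one, and the last one holds for affine constraints; see [6, 15]. MPVC-LICQ and MPEC-MFCQ persist at nearby feasible points.

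**Example 2.2** Reformulation (3) has the locally Lipschitz selection $\sigma=G^+$. If MPVC-LICQ holds at $x$, then MPEC-LICQ holds at every feasible $(x,s)$. Indeed, consider a linear relation among the active gradients. Its $s_i$-component shows that $G_i-s_i$ can occur only together with $s_i$, hence only if $G_i(x)=0$. MPVC-LICQ then makes the relation trivial.

However, (3) has spurious local minima. For the model problem with $l=1$ and $f=(G+1)^2+(H-1)^2$, the point $(G,H,s)=(-1,0,1)$ is one, because $H=0$ at all nearby feasible points. Thus [1, Lemma 6.1(b)] is valid for global minima but not for local ones. This effect of auxiliary variables is well known; see [2]. ⋄

**Example 2.3** Keep $g\le0$, $h=0$ and impose

$$
G_i\le s_i,\qquad H_i\ge0,\qquad 0\le s_i\perp s_i-G_i+H_i\ge0\qquad\forall i=1,\dots,l.
$$

If $s_i=0$, then $G_i\le0$. If $s_i>0$, then $s_i=G_i$ and $H_i=0$. Hence $Z$ is the graph of $G^+$ over $X$. The $l$ slack variables are unique, and no point is spurious.

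MPVC-LICQ implies MPEC-ACQ for this system. To see this, use the coordinates preceding (4), together with $s_i-G_i(x)$ where $G_i>0$ and $s_i$ elsewhere. All active constraint functions then become linear. ⋄

**Example 2.4** Add to (3) variables $t_i$ and the constraints

$$
s_i\le2t_i+H_i,\qquad 0\le t_i\perp t_i-G_i\ge0\qquad\forall i=1,\dots,l.
$$

The feasible points are those with $x\in X$, $t_i=G_i^+$ and $G_i^+\le s_i\le2G_i^+$. A selection of the form $s_i=c_iG_i^+$, $t_i=G_i^+$ passes through each of them, so no point is spurious.

We claim that MPVC-LICQ at $x$ implies MPEC-GMFCQ at every feasible $(x,s,t)$. Fix $i$ and omit it from the notation. Let $\lambda,\nu\ge0$ be the multipliers of $G\le s$ and $s\le2t+H$. Let $(u,v)$ and $(u',v')$ be those of the pairs $(s,H)$ and $(t,t-G)$. The $s$- and $t$-components of the multiplier equation read

$$
u=\nu-\lambda,\qquad u'+v'=-2\nu .
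$$

The coefficients of $\nabla G$ and $\nabla H$ are $\lambda+v'$ and $-(\nu+v)$. Each is zero if the corresponding function is nonzero at $x$:

- If $H>0$, then $\nu=v=0$.
- If $G<0$, then $\lambda=v'=0$.
- If $G>0$, then $u=u'=0$, so $\lambda=\nu$. The two inequalities are not both active, hence $\lambda=\nu=v'=0$.

By MPVC-LICQ, all these coefficients vanish, as do the multipliers of $g$ and $h$. Thus $v=-\nu\le0$ and $v'=-\lambda\le0$. The sign conditions give $uv=u'v'=0$, that is,

$$
\nu(\nu-\lambda)=0,\qquad\lambda(\lambda-2\nu)=0 .
$$

Therefore $\lambda=\nu=0$, and all multipliers vanish. ⋄

## 3 The Number of Slack Variables

We first bound the homology of an affine complementarity system by the rank of *one side* of its pairs. The bound is independent of the number of pairs and of the ambient dimension. It is a polyhedral analogue of the bound on the Leray number of an independence complex by the size of a vertex cover; see [12] for Leray numbers. We write $\tilde H_\nu$ for reduced homology.

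**Lemma 3.1** *Let $P$ be a convex polytope, let $A_j,B_j$ $(j=1,\dots,r)$ be affine functions, and put*

$$Y:=\{z\in P\mid A_j(z)B_j(z)=0\ \ \forall j\}.$$

*If the restrictions $A_1|_P,\dots,A_r|_P$ span a space of dimension at most $k$, then $\tilde H_\nu(Y)=0$ for all $\nu\ge k$.*

**Proof.** We use induction on $r$. If $r=0$ or $k=0$, then $Y=P$ is convex or empty. If $A_r$ vanishes on $P$, the last pair can be omitted.

Otherwise $k\ge1$ and $Y=Y_A\cup Y_B$, where $Y_A:=Y\cap\{A_r=0\}$ and $Y_B:=Y\cap\{B_r=0\}$. These are compact polyhedral sets, so we have the exact Mayer–Vietoris sequence

$$
\tilde H_\nu(Y_A)\oplus\tilde H_\nu(Y_B)\longrightarrow\tilde H_\nu(Y)\longrightarrow\tilde H_{\nu-1}(Y_A\cap Y_B).
$$

Each of $Y_A$, $Y_B$, $Y_A\cap Y_B$ is defined by the first $r-1$ pairs on a subpolytope of $P$. Hence the left term vanishes for $\nu\ge k$. Restriction to $P\cap\{A_r=B_r=0\}$ annihilates the nonzero function $A_r|_P$. On this polytope the $A_j$ therefore span a space of dimension at most $k-1$, and the right term vanishes as well. □

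For an affine reformulation, let $P$ denote the polyhedron given by $\tilde g\le0$, $\tilde h=0$, $A\ge0$, $B\ge0$. A *branch* is obtained from $P$ by imposing $A_j=0$ or $B_j=0$ for each $j$. The set $Z$ is the union of its at most $2^r$ branches.

**Theorem 3.2** *If an affine reformulation of the model problem has a continuous selection on a neighborhood of $0$ in $D^l$, then $k\ge l$.*

**Proof.** The set $D^l$ has interior points, so some branch $F$ has dimension at least $2l$. After interchanging $A_j$ and $B_j$ where necessary, all $A_j$ vanish on $F$. The affine functions on $\mathbb R^{2l+k}$ that vanish on $F$ form a space of dimension at most $k$. Hence the $A_j$ satisfy the rank assumption of Lemma 3.1.

For small $\varepsilon>0$ consider the simplex

$$
C:=\Big\{x\ \Big|\ G\ge0,\ H\ge0,\ \sum_i(G_i+H_i)=\varepsilon\Big\}
$$

and put $S:=D^l\cap C$. On $S$ we have $G_iH_i=0$ for all $i$. Thus $x\mapsto G-H$ maps $S$ homeomorphically onto $\{y\in\mathbb R^l\mid\|y\|_1=\varepsilon\}$, and $\tilde H_{l-1}(S)\ne0$.

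Choose a box $R\subseteq\mathbb R^k$ containing $\sigma(S)$, and let $Y:=Z\cap(C\times R)$. The map $x\mapsto(x,\sigma(x))$ from $S$ to $Y$, followed by $\pi:Y\to S$, is the identity. Consequently $\tilde H_{l-1}(Y)\neq0$. Lemma 3.1, applied to the polytope $P\cap(C\times R)$, gives $l-1<k$. □

The Abadie condition carries this bound over to nonlinear reformulations.

**Theorem 3.3** *Let MPVC-LICQ hold at $x^*\in X$. Suppose that a reformulation has a Lipschitz selection $\sigma$ on a neighborhood of $x^*$ in $X$ and satisfies MPEC-ACQ at $z^*:=(x^*,\sigma(x^*))$. Then $k\ge|I_{00}|$.*

**Proof.** We may assume $q\ge1$. With $\xi$ from (4), define

$$
Z_0:=\{(w,t)\in\mathbb R^{2q}\times\mathbb R^k\mid(\xi'(0)w,\,t)\in\mathcal L_Z(z^*)\}.
$$

This is the feasible set of an affine system of the form (2).

Let $(w,t)\in Z_0$. By MPEC-ACQ, the vector $d:=\xi'(0)w$ belongs to $\pi(\mathcal T_Z(z^*))\subseteq\mathcal T_X(x^*)$. Since $D$ is a closed cone, $w_i=(\nabla G_i(x^*)^Td,\nabla H_i(x^*)^Td)\in D$ for all $i\in I_{00}$. Hence $Z_0$ projects into $D^q$.

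Next consider the maps

$$
\sigma_\tau(w):=\frac{\sigma(\xi(\tau w))-\sigma(x^*)}{\tau},\qquad w\in D^q.
$$

On each bounded subset of $D^q$, they are defined for small $\tau>0$ and have a common Lipschitz constant. They also vanish at $0$. By the Arzelà–Ascoli theorem, they converge along some sequence $\tau\downarrow0$, locally uniformly, to a continuous map $\sigma_0:D^q\to\mathbb R^k$. By construction,

$$
(\xi'(0)w,\sigma_0(w))\in\mathcal T_Z(z^*)=\mathcal L_Z(z^*)\qquad\forall w\in D^q.
$$

Thus $Z_0$ is an affine reformulation of $D^q$ with the continuous selection $\sigma_0$. Theorem 3.2 yields $k\ge q$. □

When $q=l$, Examples 2.2 and 2.3 attain this bound. The next example shows that the bound fails under the natural weakening of either assumption on the reformulation.

**Example 3.4** (a) Problem (1) is a reformulation of itself with $k=r=0$. Under MPVC-LICQ it satisfies the Guignard constraint qualification [7]. So Abadie cannot be replaced by Guignard.

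(b) Add to (1) a single variable $s$ and the constraints $-s^2\le x_j-x_j^*\le s^2$ for $j=1,\dots,n$. At $(x^*,0)$, both the tangent cone and the linearized cone equal $\{0\}\times\mathbb R$. The selection $\sigma(x)=\|x-x^*\|_\infty^{1/2}$ passes through this point. So for $q\ge2$, Lipschitz cannot be replaced by Hölder. ⋄

An affine reformulation need not have a continuous selection, since complementarity constraints can encode binary variables. For this case we use a counting argument. It combines the idea of Kraft's inequality for binary trees with that of the midpoint lemma in [14].

**Lemma 3.5** *Let (2) be affine, and let $E$ be an affine subspace. Let $F_1,\dots,F_t\subseteq Z\cap E$ be nonempty convex sets with $\operatorname{conv}(F_a\cup F_b)\not\subseteq Z$ whenever $a\ne b$. Then*

$$\sum_{a=1}^t2^{\dim F_a}\le2^{\dim E}.$$

**Proof.** We use induction on $\dim E$. The case $t\le1$, which includes $\dim E=0$, is trivial. Let $t\ge2$. Since $\operatorname{conv}(F_1\cup F_2)\not\subseteq Z$, there is a $j$ such that neither $A_j$ nor $B_j$ vanishes identically on $F_1\cup F_2$. So $E\cap\{A_j=0\}$ and $E\cap\{B_j=0\}$ have smaller dimension than $E$.

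Every $F_a$ lies in one of these two subspaces, because otherwise $A_j$ and $B_j$ would both be positive at some midpoint in $F_a$. Adding the two induction hypotheses proves the claim. □

**Theorem 3.6** *Consider any affine reformulation of the model problem.*

*(a) We have $r\ge l$ and $k\ge l\log_2(3/2)$.*

*(b) If $k<l$, then there is a spurious local minimum for some objective of the form $f(x)=\|x-c\|^2$.*

**Proof.** (a) For $\alpha\subseteq\{1,\dots,l\}$ let

$$
X_\alpha:=\{x\mid G_i>0=H_i\ (i\in\alpha),\ \ G_i<0<H_i\ (i\notin\alpha)\}.
$$

This is a convex subset of $D^l$ of dimension $2l-|\alpha|$. Some branch therefore meets $\pi^{-1}(X_\alpha)$ in a convex set $F_\alpha$ of at least this dimension. If $i\in\alpha\setminus\alpha'$, every segment from $X_\alpha$ to $X_{\alpha'}$ contains points with $G_i>0$ and $H_i>0$. Hence the $2^l$ chosen branches are distinct, and $r\ge l$. Moreover, Lemma 3.5 gives

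$$
4^l(3/2)^l=\sum_\alpha2^{2l-|\alpha|}\le2^{2l+k}.
$$

(b) Now use the $l$-dimensional orthants

$$
O_\alpha:=\{x\mid H=0,\ G_i>0\ (i\in\alpha),\ G_i<0\ (i\notin\alpha)\}.
$$

As before, there are convex sets $F_\alpha\subseteq Z\cap\pi^{-1}(O_\alpha)$ of dimension at least $l$. They lie in $E=\{H=0\}$, which has dimension $l+k<2l$. By Lemma 3.5, we have $\operatorname{conv}(F_\alpha\cup F_{\alpha'})\subseteq Z$ for some $\alpha\ne\alpha'$. We may assume that there is an $i\in\alpha'\setminus\alpha$.

Take a segment from $F_\alpha$ to a point $z'\in F_{\alpha'}$, and choose an interior point $z$ of it with $G_i<0$. All $A_j,B_j$ are nonnegative on this segment, so those vanishing at $z$ also vanish at $z'$. Thus every branch through $z$ contains $z'$. A convex subset of $D^l$ containing a point with $G_i>0$ lies in $\{H_i=0\}$. Hence $H_i=0$ on all branches through $z$, and so on a neighborhood of $z$ in $Z$.

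Let $u$ be the unit vector of the coordinate $H_i$, and put $c:=\pi(z)+u$. Then $z$ is a local minimum of $f\circ\pi$. On the other hand, $\pi(z)+\tau u$ is feasible and has a smaller objective value for $0<\tau\le1$. □

## 4 Spurious Solutions under MPEC-MFCQ

Under MPVC-LICQ, Example 2.2 satisfies MPEC-LICQ but has spurious solutions. Example 2.4 has none and satisfies MPEC-GMFCQ. We now show that the latter condition cannot be strengthened to MPEC-MFCQ in any reformulation without spurious solutions, once $I_{00}\ne\emptyset$.

We start with local coordinates on $Z$. Descriptions of this kind are standard; compare the Lipschitz manifold structure in [11].

**Lemma 4.1** *Let MPEC-MFCQ hold at $z\in Z$, with $\beta=\{1,\dots,b\}$. Then there are an integer $M\ge b$, a bi-Lipschitz map $\Psi$ defined near $0\in\mathbb R^M$ with $\Psi(0)=z$, and a vector $\hat y$ with $\hat y_1=\dots=\hat y_b=0$, such that the following hold.*

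*(a) Near $z$, the set $Z$ consists of the points $\Psi(y)$ with $\tilde g(\Psi(y))\le0$. Moreover, $A_j(\Psi(y))=y_j^+$ and $B_j(\Psi(y))=y_j^-$ for $j\le b$.*

*(b) Every $C^1$ function $\varphi$ satisfies $\varphi(\Psi(y))=\varphi(z)+\varphi'(y)+o(\|y\|)$, where $\varphi'$ has the form*

$$
\varphi'(y)=\sum_{j\le b}(a_jy_j^++c_jy_j^-)+\sum_{j>b}a_jy_j.\tag{5}
$$

*All active inequalities satisfy $\tilde g_i'(\hat y)<0$.*

*(c) For every open neighborhood $U$ of $z$ there is a connected open set $\Omega\subseteq\mathbb R^M$ such that $\Psi(\Omega)\subseteq Z\cap U$ and the closure of $\Psi(\Omega)$ contains a neighborhood of $z$ in $Z$.*

**Proof.** Near $z$, the set $\{e=0\}$ is a $C^1$ manifold on which $A_1,B_1,\dots,A_b,B_b$ can be completed to a coordinate system centered at $z$. Let $\Phi$ be the inverse coordinate map, and put

$$
\Psi(y):=\Phi(y_1^+,y_1^-,\dots,y_b^+,y_b^-,y_{b+1},\dots,y_M).
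$$

Let $\hat y$ represent the vector $\hat d$ from MPEC-MFCQ. This gives (a) and (b).

Near $0$, each active function $\tilde g_i\circ\Psi$ decreases strictly in the direction $\hat y$. Fix a small $\eta>0$, and then a much smaller open ball $V$ around $0$. The set $V+\eta\hat y$ lies in the open set

$$\{y\mid\Psi(y)\in U,\ \tilde g(\Psi(y))<0\}.$$

Let $\Omega$ be the component of this set that contains $V+\eta\hat y$. If $y\in V$ and $\Psi(y)\in Z$, then $y+\tau\hat y\in\Omega$ for $0<\tau\le\eta$. This proves (c). □

**Theorem 4.2** *Suppose that a reformulation satisfies MPEC-MFCQ at $z^*$, that MPVC-LICQ holds at $x^*=\pi(z^*)$, and that $I_{00}\ne\emptyset$. Then every neighborhood of $z^*$ contains a spurious B-stationary point for some linear objective.*

**Proof.** Fix $i\in I_{00}$ and write $G,H$ for $G_i\circ\pi$, $H_i\circ\pi$. Let $U$ be an open neighborhood of $z^*$ so small that both constraint qualifications persist on $Z\cap U$. Put

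$$
Y:=\{z\in Z\cap U\mid G(z)=H(z)=0\}.\tag{6}
$$

Choose $z\in Y$ with the smallest number of bi-active complementarity pairs. Assume that $z$ is not spurious for any linear objective. We shall construct a point of $Y$ with fewer bi-active pairs.

Apply Lemma 4.1 at $z$, and let

$$K:=\{y\mid\tilde g_\iota'(y)<0\text{ for all active }\iota\}.$$

By (5), we have $\varphi'(y+\tau\hat y)=\varphi'(y)+\tau\varphi'(\hat y)$. Hence $y+\tau\hat y\in K$ for large $\tau$, uniformly for bounded $y$, and the closure $\bar K$ is given by the corresponding weak inequalities. For $y$ in a compact subset of $K$, we have $\Psi(ty)\in Z$ for all small $t>0$. It follows that

$$
(G'(y),H'(y))\in D\qquad\forall y\in\bar K.\tag{7}
$$

Let $\Psi'$ be the directional derivative of $\Psi$ at $0$. Then $\mathcal T_Z(z)\subseteq\Psi'(\bar K)$. The convex cone generated by $\pi(\Psi'(\bar K))$ is finitely generated, hence closed. It contains $\mathcal T_X(\pi(z))$, since otherwise a separating linear function would make $z$ spurious.

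By (4), applied at $\pi(z)$, this tangent cone contains vectors on which $(\nabla G_i,\nabla H_i)$ takes the values $(1,0)$, $(-1,0)$ and $(0,1)$. Write each of them as a sum of elements of $\pi(\Psi'(\bar K))$. Since $H'\ge0$ on $\bar K$, we obtain $y^1,y^2,y^3\in\bar K$ with

$$
G'(y^1)>0,\qquad G'(y^2)<0,\qquad H'(y^1)=H'(y^2)=0,\qquad H'(y^3)>0.\tag{8}
$$

In particular, $G'>0$ on a nonempty open subset of $K$. After interchanging $A_j$ and $B_j$ for some $j$, we may take this subset inside $\{y_1,\dots,y_b>0\}$. There $H'=0$ by (7). So all coefficients $a_j$ in the representation (5) of $H'$ vanish, and

$$
H'(y)=\sum_{j\le b}c_jy_j^-.
$$

Each $c_j$ is nonnegative, because $H'(y)=H'(y+\tau\hat y)\ge0$ for every $y$ and large $\tau$. By (8), the set $J:=\{j\mid c_j>0\}$ is nonempty, and $y^1_j,y^2_j\ge0$ for all $j\in J$.

Add to $y^1$ and $y^2$ a small multiple of $\hat y$, and then increase their $J$-components by a still smaller amount. This moves both into

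$$
K_J:=\{y\in K\mid y_j>0\ \ \forall j\in J\}
$$

without changing the signs of $G'$. For large $\tau$, the polygonal path through $y^1$, $y^1+\tau\hat y$, $y^2+\tau\hat y$, $y^2$ lies in $K_J$.

Scale this path by a small $t>0$ and apply $\Psi$. We obtain a path in $Z\cap U$ that starts with $G>0$ and ends with $G<0$. Before the first zero $\bar z$ of $G$ on this path, we have $H=0$. Therefore $\bar z\in Y$. The pairs in $J$ are not bi-active at $\bar z$, and for small $t$ no new pair has become bi-active. This contradicts the choice of $z$. □

For local minima we need a dimension argument. Consider sets defined by finitely many conditions on semialgebraic functions and on analytic functions restricted to compact balls. They belong to an o-minimal structure [5], and their dimension in that structure equals their topological dimension. We use two facts.

- For such a set $\Theta\ne\emptyset$, we have $\dim(\bar\Theta\setminus\Theta)<\dim\Theta$ [4, Chapter 4, Theorem 1.8].
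- A connected open subset of $\mathbb R^M$ cannot be disconnected by removing a set of topological dimension at most $M-2$ [8, Chapter IV].

**Theorem 4.3** *Let the assumptions of Theorem 4.2 hold, and fix $i\in I_{00}$. Suppose that $G_i$, $H_i$ and each constraint function in (2) are semialgebraic or real analytic. Then every neighborhood of $z^*$ contains a spurious local minimum for some objective that is a polynomial of degree at most two in $G_i$ and $H_i$.*

**Proof.** Apply Lemma 4.1 at $z^*$. Let $U$ be a small open ball around $z^*$ such that $Z\cap U$ lies in the image of $\Psi$ and MPVC-LICQ holds on $\pi(Z\cap U)$. With the notation of (6), the set $Z\cap U$ is the disjoint union of $Y$ and the relatively open sets

$$
W:=\{z\in Z\cap U\mid G>0\},\qquad Q:=\{z\in Z\cap U\mid H-G>0\}.
$$

If $z^*\notin\bar W$, then $z^*$ is a local minimum for $f=-G_i$. If $z^*\notin\bar Q$, it is one for $f=G_i$. In both cases it is spurious by (4).

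So assume $z^*\in\bar W\cap\bar Q$. Then both $W$ and $Q$ meet the set $\Psi(\Omega)$ from Lemma 4.1(c), and removing $Y$ disconnects this set. Hence $\dim Y\ge M-1$.

On $Q$ define

$$
\theta:=\frac{H}{H-G}\in[0,1],
$$

and let $\Theta$ be the graph of $\theta$. Since $\dim\Theta\le M$, we have $\dim(\bar\Theta\setminus\Theta)\le M-1$. The set $Y\times(0,1)$ is disjoint from $\Theta$ and has dimension at least $M$. It therefore contains a point $(z,\theta_0)\notin\bar\Theta$. Consequently there is a $\delta\in(0,\theta_0]$ such that $|\theta-\theta_0|\ge\delta$ at all points of $Q$ near $z$. Put

$$
f:=\big(H_i-\theta_0(H_i-G_i)\big)^2-\delta^2(H_i-G_i)^2 .
$$

Near $z$ we have

$$
f\circ\pi=\begin{cases}0&\text{on }Y,\\ (\theta_0^2-\delta^2)\,G^2\ge0&\text{on }W,\\ \big((\theta-\theta_0)^2-\delta^2\big)(H-G)^2\ge0&\text{on }Q.\end{cases}
$$

Thus $z$ is a local minimum on $Z$. By (4), applied at $\pi(z)$, the set $X$ contains points arbitrarily close to $\pi(z)$ with $(G_i,H_i)=t(\theta_0-1,\theta_0)$ and $t>0$. There $f=-\delta^2t^2<0$, so $z$ is spurious. □

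The additional assumption in Theorem 4.3 cannot be replaced by infinite differentiability.

**Example 4.4** Let $a(t):=\exp(-1/t)$ for $t>0$ and $a(t):=0$ otherwise. For the model problem with $l=1$, consider the constraints

$$
G=a(t)-a(-t)\cos^2(s/t),\qquad H=a(-t)\sin^2(s/t),
$$

where the right-hand sides are zero at $t=0$. They are of class $C^\infty$ and satisfy LICQ everywhere.

The map $(s,t)\mapsto(G,H)$ sends $\mathbb R^2$ onto $D$. It is open as a map into $D$ at all points with $t\ne0$, because $a$ is strictly increasing on $(0,\infty)$ and $\sin^2:\mathbb R\to[0,1]$ is open. It is also open at $(s_0,0)$: for $0<|t|<\varepsilon/4$, the function $\sin^2(s/t)$ takes all values in $[0,1]$ on the interval $|s-s_0|<\varepsilon$. Hence there are no spurious local minima for any objective. ⋄

## 5 A Modified Objective Function

Section 4 assumes that the objective is left unchanged. This assumption is essential as well. On the feasible set $Z$ of (3), consider

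$$
F(x,s):=f(x)+\rho(x,s),\qquad\rho(x,s):=\sum_{i=1}^ls_i\big(s_i-G_i(x)\big).
$$

Penalizing auxiliary variables is also used in the lifting approach of [9]. The term $\rho$ needs no parameter and does not depend on $f$.

**Theorem 5.1** *A point $(x,s)\in Z$ is a local minimum (B-stationary point) of $F$ on $Z$ if and only if $s=G^+(x)$ and $x$ is a local minimum (B-stationary point) of (1).*

**Proof.** On $Z$ we have $s\ge G^+(x)$. Thus $\rho\ge0$, with equality exactly when $s=G^+(x)$. If $s_i>G_i^+(x)$, then decreasing $s_i$ preserves feasibility, and $\partial F/\partial s_i=2s_i-G_i(x)>0$. Such a point is neither B-stationary nor a local minimum.

Now let $s=G^+(x)$. Then $(x,s)$ minimizes $\rho$ on $Z$, so the derivative of $\rho$ is nonnegative on $\mathcal T_Z(x,s)$. Hence both properties pass from $x$ to $(x,s)$. Conversely, $F$ equals $f$ along the locally Lipschitz selection $G^+$, so both properties pass from $(x,s)$ to $x$. □

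By Example 2.2, this MPEC satisfies MPEC-LICQ above every point where MPVC-LICQ holds. Theorem 3.3 does not involve the objective, so it also limits reformulations of this modified kind.

## 6 Final Remarks

The objections to (3) turn out to be of different kinds. Nonuniqueness of the slack variables can be removed without adding any, and MPEC-ACQ is retained under MPVC-LICQ (Example 2.3). The increase in dimension is unavoidable under the assumptions of Theorem 3.3. Spurious solutions are the price of asking for MPEC-MFCQ and an unchanged objective at the same time.

One case is not settled here. An affine reformulation of the model problem with $k<l$ would have to have spurious local minima and no continuous selection near the origin. For such reformulations we have proved only $k\ge l\log_2(3/2)\approx0.585\,l$, and we do not know whether any exist.
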